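# Between the Iterates: The Tight T^(−2/3) Rate of Switching Gradient Methods for Smooth Constrained Federated Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Switching gradient methods oscillate across the boundary of the feasible set, and their standard output discards every iterate that lands outside. We ask whether the points passed on the way out and back are better than the iterates themselves. For smooth convex problems they are. We leave every iterate of the federated switching method FedSGM unchanged, and let the server report the best point on the segments joining consecutive iterates. This yields an $\epsilon$-solution after
$$\mathcal O\Big(\frac{\sqrt L\,GD^2}{\epsilon^{3/2}}+\frac{qG^2D^2}{n\epsilon^2}\Big)$$
rounds in expectation, with $n$ clients and compression factor $q$. The bound holds for hard and soft switching and any number of local steps, and it needs no constraint qualification. Even for Polyak's centralized method it improves on the best known bound $\mathcal O(\epsilon^{-2})$, which had been argued to be inherent. We prove that both terms are tight for every tuning of FedSGM and every way of averaging its iterates. The oscillation is essential: discarding the violating iterates, or softening the switch until it is stable, brings back $\Omega(\epsilon^{-2})$.

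## 1. Introduction

Consider $n$ clients that jointly solve
$$w^*\in\arg\min_{w\in\mathbb R^d}\Big\{f(w):=\frac1n\sum_{j=1}^n f_j(w)\quad\text{s.t.}\quad g(w):=\frac1n\sum_{j=1}^n g_j(w)\le 0\Big\}.\tag{1}$$
The switching gradient method (SGM) of Polyak [11] descends on $f$ when $g(w_t)\le\epsilon$ and on $g$ otherwise. Upadhyay, Moon and Hashemi [14] extend it to FedSGM, which allows $E$ local steps, unbiased compression with factor $q$, and a soft switch. For convex $G$-Lipschitz functions and initial distance $D$, they state an error of order $DG\sqrt{(E+q/n)/T}$ after $T$ rounds. Three features of their work lead to our question.

**(i) Oscillation.** Near an active constraint, the iterates cross the boundary repeatedly. Soft switching was introduced to suppress this behavior.

**(ii) Discarded rounds.** The output averages only iterates with $g(w_t)\le\epsilon$. In the hard switching experiment of [14], about a third of the rounds fail this test.

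**(iii) A floor on the rate.** The bound stays at $DG/\sqrt T$ even as $q/n\to0$, as if switching were a source of noise that no number of clients can average out.

Each crossing passes through the boundary, where the solution of a problem with an active constraint lies. *Are the crossing points better than the iterates?*

**Limitations of existing approaches.** Without strong convexity or growth conditions, every bound we know for explicit switching methods is $\mathcal O(\epsilon^{-2})$ or worse. This includes the centralized analyses [2, 8] and the federated ones [6, 9, 14, 15].

The closest work is [13], which asks whether SGM benefits from smoothness. It proves $\mathcal O(\epsilon^{-2})$ for smooth convex problems and argues informally that the discontinuous, rotational dynamics make this rate inherent. It obtains a faster rate only for an implicit method that solves a nonlinear equation at each step.

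Outside the switching family, methods that use momentum and solve a constrained subproblem at each step are faster [16]. Our subject is the complexity of switching itself. The exponent $2/3$ is familiar from unconstrained local and shuffled gradient methods [5, 7, 10], in which each round or epoch approximates a step on one fixed function. Under switching, the proportion of $f$-steps to $g$-steps depends on the trajectory, and a Lagrange multiplier need not exist.

**Contributions.**

- We give an output rule that attains error $\mathcal O\big((LG^2D^4)^{1/3}T^{-2/3}+GD\sqrt{q/(nT)}\big)$ for $L$-smooth functions (Theorem 1). It costs one more scalar per client per round and $\mathcal O(d)$ server memory.
- We prove a matching lower bound in all parameters. We also show that the usual output, and stable soft switching, cannot beat $T^{-1/2}$ (Theorem 2).
- We construct one planar problem on which no order of $f$-steps and $g$-steps, with any step sizes, gives a path that beats $T^{-2/3}$ (Theorem 3).

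## 2. Problem Setup and Preliminaries

**Notation.** Norms are Euclidean, and $[z]_+:=\max\{0,z\}$. A point $w$ is an *$\epsilon$-solution* if $f(w)-f(w^*)\le\epsilon$ and $g(w)\le\epsilon$. Our assumptions are those of [14], with smoothness added.

**Assumption 1** *All $f_j$ and $g_j$ are convex and $G$-Lipschitz, with $L$-Lipschitz gradients. Problem (1) has a solution $w^*$ with $\|w_0-w^*\|\le D$.*

**Assumption 2 (Unbiased Compression)** *The compressors satisfy $\mathbb E\,\mathcal C_j(u)=u$ and $\mathbb E\|\mathcal C_j(u)-u\|^2\le q\|u\|^2$. Their randomness is independent across clients and rounds.*

FedSGM has a step size $\eta>0$, a threshold $\delta\in\mathbb R$, and a sharpness $\beta\in(0,\infty]$. Soft switching uses $\sigma_\beta(z)=\min\{1,[1+\beta z]_+\}$, and hard switching uses $\sigma_\infty(z)=\mathbb 1_{\{z>0\}}$. Round $t$ sets $\sigma_t=\sigma_\beta(g(w_t)-\delta)$ and $w^t_{j,0}=w_t$. For $i=0,\dots,E-1$, client $j$ computes
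$$\nu^t_{j,i}=(1-\sigma_t)\nabla f_j(w^t_{j,i})+\sigma_t\nabla g_j(w^t_{j,i}),\qquad w^t_{j,i+1}=w^t_{j,i}-\eta\nu^t_{j,i}.$$
The server then sets
$$w_{t+1}=w_t-\frac\eta n\sum_{j=1}^n\mathcal C_j\Big(\sum_{i=0}^{E-1}\nu^t_{j,i}\Big).\tag{2}$$
We write $\gamma:=\eta E$ for the effective step size of a round.

## 3. FedSGM with Interpolated Output

For an integer $t\ge0$ and $\alpha\in[0,1]$, let
$$\hat w(t+\alpha)=(1-\alpha)w_t+\alpha w_{t+1}.$$
Define $\hat f$ and $\hat g$ in the same way from the numbers $f(w_t)$ and $g(w_t)$. After $T$ rounds the server reports
$$\tilde w_T=\hat w(s),\qquad s\in\arg\min\{\hat f(s): s\in[0,T],\ \hat g(s)\le\epsilon\},\tag{3}$$
or $w_0$ if no $s$ qualifies. Algorithm 1 in Appendix A computes (3) online. Let $\tau$ be the least integer $T\ge0$ for which some $s\in[0,T]$ satisfies
$$\hat g(s)\le\epsilon\quad\text{and}\quad\hat f(s)\le f(w^*)+\epsilon,$$
with $\tau=\infty$ if there is none. Convexity gives $f(\hat w(s))\le\hat f(s)$ and $g(\hat w(s))\le\hat g(s)$. Hence $\tilde w_T$ is an $\epsilon$-solution for every $T\ge\tau$.

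**Motivation for Interpolation.** The classical analysis evaluates each step at its starting point and loses half the squared step length. This produces an error of order $\gamma G^2$. We instead cut the path where it crosses the boundary and evaluate each piece at its endpoint, as one would for a proximal step. The squared displacement then has a favorable sign, and smoothness bounds the cost of moving the evaluation point by $\mathcal O(L\gamma^2G^2)$.

The cuts belong on the boundary because, until a solution is found, a boundary point is worse than $w^*$ in both $f$ and $g$. It therefore certifies progress for both kinds of step, in whatever proportion they occur.

**Theorem 1 (Upper bound)** *Let Assumptions 1 and 2 hold, and let $0<\epsilon\le LD^2$. Run FedSGM with any $E\ge1$, with $\delta=\epsilon$ and $\beta\in[2/\epsilon,\infty]$, and with*
$$\gamma\le\min\Big\{\frac1{16G}\sqrt{\frac\epsilon L},\ \frac{n\epsilon}{270\,qG^2}\Big\}.\tag{4}$$
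*Then $\mathbb E\,\tau\le 5D^2/(\gamma\epsilon)$. In particular, equality in (4) gives*
$$\mathbb E\,\tau\le\max\Big\{\frac{80\sqrt L\,GD^2}{\epsilon^{3/2}},\ \frac{1350\,qG^2D^2}{n\epsilon^2}\Big\}.$$

The lower bounds concern the range
$$0<\epsilon\le\tfrac1{120}\min\{LD^2,\ G^2/L\}.\tag{5}$$

**Theorem 2 (Lower bound for every tuning)** *Assume (5), and fix $n,E,q,\eta,\delta,\beta$ and $T$. Suppose that, on every instance in $\mathbb R^2$ satisfying Assumptions 1 and 2, the convex hull of $w_0,\dots,w_T$ contains an $\epsilon$-solution with probability at least $1/2$.*

*(a) If $n\ge2$, then*
$$T\ge\max\Big\{\frac{\sqrt L\,GD^2}{480\,\epsilon^{3/2}},\ \frac{qG^2D^2}{512\,n\epsilon^2}\Big\}.$$

*(b) If $\beta\gamma G^2\le1$, then $T\ge G^2D^2/(480\,\epsilon^2)$.*

*(c) If the $\epsilon$-solution is further required to be a single iterate, or a convex combination of iterates with $g(w_t)\le\delta$, then $T\ge G^2D^2/(480\,\epsilon^2)$.*

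**Theorem 3 (Lower bound for every hard switching sequence)** *Assume (5). There is an instance in $\mathbb R^2$, with $n=1$ and satisfying Assumption 1, that has the following property. Let $1\le T\le\sqrt L\,GD^2/(1536\,\epsilon^{3/2})$, and let*
$$w_{t+1}=w_t-\eta_t\nabla\varphi_t(w_t)$$
*with arbitrary $\varphi_t\in\{f,g\}$ and $\eta_t\ge0$. Then no point of the path $\hat w([0,T])$ is an $\epsilon$-solution. Neither is any convex combination of path points that lie within distance $GD^2/(96\epsilon)$ of $w_0$.*

The proofs are in Appendix A. We note some consequences.

- **$n=E=1$, $q=0$, i.e., Polyak's method.** The path contains an $\epsilon$-solution after $\mathcal O(\sqrt L\,GD^2\epsilon^{-3/2})$ steps. By Theorem 3, even steps chosen with full knowledge of the problem cannot improve this. The $\epsilon^{-2}$ barrier proposed in [13] is real for the usual output, by Theorem 2(c), but the dynamics do not impose it.
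- **$q=0$, i.e., local steps without compression.** For $n\ge2$ and every $E$, the worst-case number of rounds is $\Theta(\sqrt L\,GD^2\epsilon^{-3/2})$.
- **$q>0$, i.e., uplink compression.** The coefficient of $\epsilon^{-2}$ is $q/n$ in place of $E+q/n$, so the leading term has a linear speedup in $n$. By Markov's inequality, a run of $\lceil10D^2/(\gamma\epsilon)\rceil$ rounds succeeds with probability at least $1/2$. Keeping the smallest value of (3) over $m$ independent runs raises this to $1-2^{-m}$.
- **Soft switching.** For $f=-Gx$ and $g=Gx$, the uncompressed round map has slope $1-2\beta\gamma G^2$ at its equilibrium. The condition in Theorem 2(b) says exactly that this equilibrium is not repelling. Any tuning that improves on the order $T^{-1/2}$ must therefore be unstable on this problem.

## 4. Numerical Examples

The following trajectories are computed exactly, with hard switching, $\delta=\epsilon$, $n=E=1$ and $q=0$. We report no simulations.

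### 4.1. One Affine Constraint

Take $f=-x$, $g=x$, $w_0=-0.95$, $\gamma=0.1$ and $\epsilon=10^{-3}$. From $t=9$ on, the iterates alternate between $-0.05$ and $0.05$. Every iterate, and every average of feasible iterates, has error at least $0.05$ forever. Rule (3) returns the $\epsilon$-solution $x=\epsilon$ at $T=10$.

### 4.2. Two Affine Constraints

It matters that (1) has a single smooth constraint. Let $14\epsilon/G^2\le\gamma\le D^2/(9\epsilon)$ and $b=\sqrt{7\epsilon/\gamma}$. Take the $G$-Lipschitz functions
$$f=-bx,\qquad g=\max\{b(x-y),\,by\},$$
so that $w^*=0$. In units of $\gamma b$, the method follows the cycle
$$(-1,-\tfrac12)\to(0,-\tfrac12)\to(-1,\tfrac12)\to(-1,-\tfrac12),$$
which lies within distance $D$ of $w^*$. On its convex hull, $2f+g\ge-b(x+y)\ge3.5\epsilon$, so the hull contains no $\epsilon$-solution. Thus two affine constraints already rule out steps of order $\sqrt\epsilon$.

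## 5. Conclusion

On smooth convex problems, FedSGM passes through $\epsilon$-solutions well before its iterates are guaranteed to reach one. With the best choice of output, its round complexity in the range (5) is
$$\Theta\big(\sqrt L\,GD^2\epsilon^{-3/2}+qG^2D^2/(n\epsilon^2)\big)$$
for all $n\ge2$ and $E\ge1$. The upper bound uses full participation and exact function values, and the compression lower bound uses a worst-case compressor. Noisy values and sharper bounds for particular compressors remain open.

## Appendix A. Appendix

**Algorithm 1: FedSGM with interpolated output**

Start with the record point $w_0$ and the record value $+\infty$. A candidate replaces the record if its value is smaller. For $t=0,\dots,T$:

1. Clients send $f_j(w_t)$ and $g_j(w_t)$, and the server averages them.
2. If $g(w_t)\le\epsilon$, then $w_t$ is a candidate with value $f(w_t)$.
3. If $t\ge1$ and exactly one of $g(w_{t-1})$ and $g(w_t)$ exceeds $\epsilon$, let $s=t-1+\frac{\epsilon-g(w_{t-1})}{g(w_t)-g(w_{t-1})}$. Then $\hat w(s)$ is a candidate with value $\hat f(s)$.
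4. If $t<T$, perform the round (2).

The final record solves (3), because $\hat f$ and $\hat g$ are affine between consecutive integers.

### A.1. Lemmas

In A.1 and A.2 we assume the hypotheses of Theorem 1 and translate coordinates so that $w^*=0$. Let $\mathcal F_t$ be generated by the randomness of rounds $0,\dots,t-1$. Write (2) as
$$w_{t+1}=w_t-\gamma(v_t+\xi_t),\qquad v_t:=\frac1{nE}\sum_{j,i}\nu^t_{j,i}.$$
Each uncompressed message has norm at most $EG$, and the compressors are independent. Therefore
$$\|v_t\|\le G,\qquad\mathbb E[\xi_t\mid\mathcal F_t]=0,\qquad\mathbb E[\|\xi_t\|^2\mid\mathcal F_t]\le qG^2/n.\tag{6}$$

The first lemma is the standard inequality for gradients taken at shifted points [4]. Applying such an inequality at the end of a group of steps also underlies the analysis of random reshuffling [10].

**Lemma 4 (Shifted evaluation)** *Let $h_t:=(1-\sigma_t)(f-f(w^*))+\sigma_tg$. For every $y\in\mathbb R^d$,*
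$$h_t(y)\le\langle v_t,y\rangle+\tfrac L2\big(\|y-w_t\|+\gamma G\big)^2.$$

**Proof** Put $\varphi=(1-\sigma_t)f_j+\sigma_tg_j$ and $z=w^t_{j,i}$. Smoothness and convexity give
$$\varphi(y)\le\varphi(z)+\langle\nu^t_{j,i},y-z\rangle+\tfrac L2\|y-z\|^2,\qquad\varphi(0)\ge\varphi(z)-\langle\nu^t_{j,i},z\rangle.$$
Subtract, use $\|z-w_t\|\le\gamma G$, and average over $j$ and $i$. This bounds $h_t(y)-h_t(0)$, and $h_t(0)=\sigma_tg(w^*)\le0$. ■

Call $[\epsilon/2,\epsilon]$ the *band*. A real time $r\in[0,\tau-1]$ is an *anchor* for round $t$ if both of the following hold:

- $w_{\lfloor r\rfloor}$ and $w_{\lceil r\rceil}$ are within distance $10\gamma G$ of $w_t$;
- either $\hat g(r)$ is in the band, or $\hat g(r)$ and $g(w_t)$ lie strictly on the same side of the band.

**Lemma 5 (Progress at an anchor)** *If $r$ is an anchor for round $t$, then $\langle v_t,\hat w(r)\rangle\ge\epsilon/4$.*

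**Proof** Since $r\le\tau-1$, the inequality $\hat g(r)\le\epsilon$ implies $\hat f(r)-f(w^*)>\epsilon$. We claim that
$$(1-\sigma_t)\big(\hat f(r)-f(w^*)\big)+\sigma_t\hat g(r)\ge\epsilon/2.$$
If $\hat g(r)$ is in the band, both quantities being averaged are at least $\epsilon/2$. If $\hat g(r)$ and $g(w_t)$ are below the band, then $\sigma_t=0$ because $\beta\ge2/\epsilon$. If both are above it, then $\sigma_t=1$. The claim holds in each case.

Now apply Lemma 4 at $w_{\lfloor r\rfloor}$ and $w_{\lceil r\rceil}$, and average with the weights that define $\hat w(r)$. By (4),
$$\langle v_t,\hat w(r)\rangle\ge\frac\epsilon2-\frac L2(11\gamma G)^2\ge\frac\epsilon2-\frac{121}{512}\epsilon\ge\frac\epsilon4.\qquad■$$

**Blocks.** The event $\tau=0$ is deterministic, so we may assume $\tau\ge1$. Fix $T\ge1$ and let $N=\min\{\tau,T\}$, which is a stopping time. Set $t_0=\theta_0=0$. Given an integer $t_k$ and $\theta_k\in[0,1]$, define
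$$s_k=t_k-\theta_k,\qquad p_k=\hat w(s_k),\qquad o_k=p_k-w_{t_k}.$$
Here $p_k$ is a cut point, and $\|o_k\|$ is the distance by which the round overshoots it.

If $t_k<N$, let $t_{k+1}$ be the first integer $t>t_k$ at which one of the following conditions holds. The first condition on the list that applies is the *type* of block $k$.

- **Reset:** $t=N$ or $\|\xi_{t-1}\|>G$. Set $\theta_{k+1}=0$.
- **Crossing:** $\hat g(t-\theta)$ is in the band for some $\theta\in[0,1]$. Let $\theta_{k+1}$ be the least such $\theta$.
- **Escape:** $\|w_t-w_{t_k}\|\ge2\|o_k\|$. Set $\theta_{k+1}=0$.

The construction ends with a reset, at $t_K=s_K=N$. Since $s_k\le t_k\le s_{k+1}$, the intervals $[s_k,s_{k+1}]$ tile $[0,N]$. The *rounds of block $k$* are the integers $t$ with $\lfloor s_k\rfloor\le t<t_{k+1}$.

**Lemma 6 (Anchors of a block)** *For every $k<K$:*

1. *$\|o_k\|\le2\gamma G$, and $\|w_t-w_{t_k}\|\le4\gamma G$ for every round $t$ of the block.*
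2. *$s_k$ is an anchor for every round of the block.*
3. *In a crossing block, $s_{k+1}$ is an anchor for every round of the block.*
4. *In an escape block, $s_{k+1}$ is an anchor for the rounds $t_k\le t<t_{k+1}$.*

**Proof** If $\theta_k>0$, then block $k-1$ is a crossing block. So $\hat g(s_k)$ is in the band and $\|\xi_{t_k-1}\|\le G$, which gives
$$\|o_k\|\le\|w_{t_k-1}-w_{t_k}\|\le2\gamma G.$$
If $\theta_k=0$, then $o_k=0$ and the escape condition holds at once. The block then has the single round $t=t_k=s_k$. In either case the escape condition fails for $t_k<t<t_{k+1}$, which proves 1.

Statement 2 follows from 1, from $s_k\le N-1$, and from the same two cases.

In a crossing or escape block, the reset condition fails at $t_{k+1}$. Hence $s_{k+1}\le t_{k+1}\le N-1$ and $\|w_{t_{k+1}}-w_{t_k}\|\le6\gamma G$. Together with 1, this gives the distance requirement in 3 and 4. In a crossing block, $\hat g(s_{k+1})$ is in the band. In an escape block, the continuous function $\hat g$ avoids the band on $[t_k,t_{k+1}]$, so it stays on one side. ■

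### A.2. Main Theorem: Upper Bound

**Proof of Theorem 1** Put $\zeta_0=0$ and $\zeta_k=\gamma\xi_{t_k-1}$ for $k\ge1$. Define
$$M_k=\gamma\sum_{t=t_k}^{t_{k+1}-1}\xi_t,\qquad e_k=p_k-p_{k+1},\qquad\Phi_k=\tfrac12\|p_k\|^2-\theta_k\langle\zeta_k,p_k\rangle.$$
Integrating the velocity of $\hat w$ over the block gives
$$V_k:=\gamma\int_{s_k}^{s_{k+1}}v_{\lfloor s\rfloor}\,ds=e_k-\theta_k\zeta_k-M_k+\theta_{k+1}\zeta_{k+1}.$$
Since $2\langle e_k,p_k\rangle=\|p_k\|^2-\|p_{k+1}\|^2+\|e_k\|^2$, it follows that
$$\langle V_k,p_k\rangle=\Phi_k-\Phi_{k+1}-\langle M_k,p_k\rangle+\tfrac12\|e_k\|^2+\theta_{k+1}\langle\zeta_{k+1},e_k\rangle.\tag{7}$$
We use (7) and Lemmas 5 and 6 to show that
$$\frac{\gamma\epsilon}4(s_{k+1}-s_k)\le\Phi_k-\Phi_{k+1}-\langle M_k,p_k\rangle+Q_k,\tag{8}$$
with a remainder $Q_k$ that depends on the type of the block.

*Crossing.* Anchor every round at $s_{k+1}$. The left side of (8) is at most $\langle V_k,p_{k+1}\rangle=\langle V_k,p_k\rangle-\langle V_k,e_k\rangle$. So (8) holds with
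$$Q_k=-\tfrac12\|e_k\|^2+\langle\theta_k\zeta_k+M_k,e_k\rangle\le\theta_k^2\|\zeta_k\|^2+\|M_k\|^2.$$

*Escape.* Anchor the part $[s_k,t_k]$ at $s_k$ and the rest at $s_{k+1}=t_{k+1}$. Let $u_k=w_{t_k}-w_{t_{k+1}}$. Then $e_k=o_k+u_k$ and $\gamma\sum_{t=t_k}^{t_{k+1}-1}v_t=u_k-M_k$. The left side of (8) is at most $\langle V_k,p_k\rangle-\langle u_k-M_k,e_k\rangle$. So (8) holds with
$$Q_k=\tfrac12\|o_k\|^2-\tfrac12\|u_k\|^2+\langle M_k,e_k\rangle\le-\tfrac38\|u_k\|^2+\tfrac32\|M_k\|\|u_k\|\le\tfrac32\|M_k\|^2,$$
where we used $\|o_k\|\le\|u_k\|/2$.

*Reset.* Anchor every round at $s_k$. Then (8) holds with $Q_k=\frac12\|e_k\|^2$. Lemma 6 gives $\|e_k\|\le2\gamma G+4\gamma G+\gamma G+\|\zeta_{k+1}\|$, so
$$Q_k\le32\max\{\gamma^2G^2,\ \|\zeta_{k+1}\|^2\}.$$
The maximum equals $\|\zeta_{k+1}\|^2$ in every reset block except possibly the last.

*Summation.* Each $\|\zeta_k\|^2$ receives total coefficient at most 32, because $\theta_k=0$ after a reset. Also $\Phi_0\le D^2/2$ and $\Phi_K\ge0$. Summing (8) gives, on every sample path,
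$$\frac{\gamma\epsilon}4N\le\frac{D^2}2+32\gamma^2G^2-\sum_{k<K}\langle M_k,p_k\rangle+\frac32\sum_{k<K}\|M_k\|^2+32\gamma^2\sum_{t<N}\|\xi_t\|^2.\tag{9}$$

*Expectation.* For $t<N$, let $k(t)$ be the index with $t_k\le t<t_{k+1}$, and let $m_t=\gamma\sum_{i=t_{k(t)}}^{t-1}\xi_i$. The event $\{t<N\}$ lies in $\mathcal F_t$. On this event, $p_{k(t)}$ and $m_t$ are $\mathcal F_t$-measurable and square integrable. Moreover,
$$\sum_{k<K}\langle M_k,p_k\rangle=\gamma\sum_{t<N}\langle\xi_t,p_{k(t)}\rangle,\qquad\sum_{k<K}\|M_k\|^2=\sum_{t<N}\big(2\gamma\langle\xi_t,m_t\rangle+\gamma^2\|\xi_t\|^2\big).$$
By (6), both sums of inner products have mean zero. Therefore (9) gives
$$\frac{\gamma\epsilon}4\,\mathbb EN\le\frac{D^2}2+32\gamma^2G^2+\frac{67}2\cdot\frac{\gamma^2qG^2}n\,\mathbb EN.$$
By (4), the last term is at most $\frac{\gamma\epsilon}8\mathbb EN$, and $32\gamma^2G^2\le\epsilon/(8L)\le D^2/8$. Hence $\mathbb EN\le5D^2/(\gamma\epsilon)$. Monotone convergence as $T\to\infty$ completes the proof. ■

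**Remark 7** Smoothness enters only through Lemma 4. Suppose instead that the gradients are $\rho$-Hölder with constant $L_\rho$. The same proof applies if the first condition in (4) is replaced by $L_\rho(11\gamma G)^{1+\rho}\le\epsilon/4$ and $\gamma G\le D/16$. The term $\epsilon^{-3/2}$ then becomes $\epsilon^{-(2+\rho)/(1+\rho)}$, which improves on $\epsilon^{-2}$ for every $\rho\in(0,1]$.

### A.3. Main Theorems: Lower Bounds

Write points of $\mathbb R^2$ as $(x,y)$. Let $H$ be the Huber function, with $H(s)=s^2/2$ for $|s|\le1$ and $H(s)=|s|-1/2$ otherwise. Condition (5) implies $\epsilon\le GD/120$. In every instance below, $w^*=0$ and $f(w^*)=0$.

#### A.3.1. Every Tuning of FedSGM

As in [3, 12], we use different instances for different ranges of the parameters. The compressor in Step 5 adapts the device of [1], which reveals a coordinate with small probability.

**Proof of Theorem 2** Let $\phi(y)=4\epsilon H(y/D)$. Then $|\phi'|\le4\epsilon/D\le G/30$, and $\phi'$ is $L$-Lipschitz. Also $\phi(D)=2\epsilon$, and $\phi(y)\le\epsilon$ forces $y<3D/4$. Steps 1–4 use the identity compressor, which is admissible for every $q$.

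*Step 1: small steps are slow.* Take $f_j=\phi(y)$, $g_j=0$ and $w_0=(0,D)$. A round moves the iterate by at most $4\gamma\epsilon/D$, and it must move by more than $D/4$ in total. Hence
$$T>\frac{D^2}{16\gamma\epsilon}.\tag{10}$$

*Step 2: the switch must be sharp.* Write $S(z)=\sigma_\beta(z-\delta)$.

Suppose that $\sigma:=S(2\epsilon)\le2/3$. Take $f_j=-\sigma Gx$ and $g_j=(1-\sigma)Gx$. Start at the point of the $x$-axis where $g=2\epsilon$, whose norm is at most $6\epsilon/G\le D$. The update direction vanishes there, so the method never finds an $\epsilon$-solution.

Suppose next that $\sigma:=S(-8\epsilon)\ge1/3$. Take $w_0=(0,D)$ and
$$f_j=\phi(y),\qquad g_j=-8\epsilon+\frac{1-\sigma}\sigma\cdot\frac{4\epsilon}D(D-y).$$
The origin is feasible, and $g_j$ has slope at most $8\epsilon/D\le G$ in absolute value. Again the direction vanishes at $w_0$, where $f=2\epsilon$.

Therefore $S(2\epsilon)>2/3$ and $S(-8\epsilon)<1/3$. By the form of $\sigma_\beta$, for finite or infinite $\beta$, this implies
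$$\beta>\frac1{30\epsilon},\qquad\delta<12\epsilon,\qquad S=0\text{ on }(-\infty,-18\epsilon],\qquad S=1\text{ on }[12\epsilon,\infty).\tag{11}$$
If $\beta\gamma G^2\le1$, then $\gamma<30\epsilon/G^2$, and (10) proves (b).

*Step 3: the usual outputs need small steps.* Suppose that $\gamma\ge30\epsilon/G^2$. Take $f_j=-Gx$, $g_j=Gx$ and $w_0=(-18\epsilon/G,0)$. By (11), the iterates alternate between $w_0$, where $f=18\epsilon$, and a point where $g\ge12\epsilon>\delta$. No output allowed in (c) is an $\epsilon$-solution. So the hypothesis of (c) forces $\gamma<30\epsilon/G^2$, and (10) proves (c).

*Step 4: large steps can cycle away from the solution.* Let $n\ge2$, and set
$$a=5\sqrt{\epsilon/L},\qquad b=G/3,\qquad\kappa=2a/D,\qquad\psi(s)=5\epsilon H(s/a).$$
By (5), $a\le D/2$, $\kappa\le1$ and $ab\ge18\epsilon$. With $m=\lfloor n/2\rfloor$, take
$$g_j=bx,\qquad f_j=\begin{cases}-\frac nm\,bx,&j\le m,\\[2pt] \frac n{n-m}\,\psi(x+\kappa y),&j>m,\end{cases}\qquad w_0=(-a,D/2).$$
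We have $n/m\le3$ and $n/(n-m)\le2$. The nonlinear $f_j$ have Lipschitz constant at most $2\sqrt{2L\epsilon}\le G$ and smoothness constant at most $20\epsilon/a^2\le L$. So Assumption 1 holds, with $f=-bx+\psi(x+\kappa y)$.

Suppose that $\gamma\ge2a/b$. At $w_0$ we have $g\le-18\epsilon$, so $\sigma_0=0$. The clients $j>m$ do not move, because $x+\kappa y=0$ there. Hence $w_1=(-a+\gamma b,D/2)$. At this point $g\ge18\epsilon$, so $\sigma_1=1$ and $w_2=w_0$. All iterates therefore lie on the line $y=D/2$.

An $\epsilon$-solution on this line satisfies $-bx\le f\le\epsilon$, so $x\ge-a/18$. But then
$$f+g=\psi(x+a)\ge\psi(17a/18)>2\epsilon,$$
a contradiction. Thus $\gamma<2a/b=30\sqrt{\epsilon/L}/G$, and (10) gives the first bound in (a).

*Step 5: compression.* Let $n\ge2$ and $q>0$. Choose numbers $c_j$ with $\sum_jc_j=0$ and $G/4\le|c_j|\le G/2$. For this, use pairs $\pm G/2$ and, if $n$ is odd, one triple $(G/2,-G/4,-G/4)$. Take
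$$f_j=c_jx+\phi(y),\qquad g_j=c_jx,\qquad w_0=(0,D).$$
If $u_2=0$, let $\mathcal C_j(u)=u$. Otherwise let
$$\mathcal C_j(u)=(u_1,\ Zu_2/\pi),\qquad Z\sim\mathrm{Bernoulli}(\pi),\qquad\pi=\frac{u_2^2}{u_2^2+q\|u\|^2}.$$
This compressor is unbiased, and its variance is $u_2^2(1/\pi-1)=q\|u\|^2$.

Every uncompressed message has $|u_1|\ge EG/4$ and $|u_2|\le4E\epsilon/D$. Given the past, its compressed version therefore has a nonzero second coordinate with probability at most $256\epsilon^2/(qG^2D^2)$. If this happens for none of the $nT$ messages, all iterates have $y=D$, where $f=2\epsilon$. A union bound gives $256\,nT\epsilon^2/(qG^2D^2)\ge1/2$, which is the second bound in (a). ■

#### A.3.2. Every Hard Switching Sequence

**Proof of Theorem 3** *The instance.* Set
$$a=8\sqrt{\epsilon/L},\qquad b=G/2,\qquad c=3\sqrt{L\epsilon}/G,\qquad\kappa=a/D.$$
Then $abc=12\epsilon$, and (5) gives $c\le1/3$ and $\kappa\le1$. The hypothesis on $T$ reads $1\le T\le1/(8c\kappa^2)$. Define
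$$\chi(s)=cH'(s/a),\qquad\psi(s)=\int_0^s\frac{b\chi(r)}{1+\chi(r)}\,dr.$$
The function $\chi$ is odd and nondecreasing, with $|\chi|\le c$. Hence $\psi$ is convex and nonnegative, and $|\psi'|\le b/2$. The Lipschitz constant of $\psi'$ is at most $9bc/(4a)=27L/64$. Since $1+\chi\le4/3$,
$$\psi(s)\ge\tfrac92\,\epsilon\,(s/a)^2\qquad\text{for }|s|\le a.\tag{12}$$
Take $w_0=(0,D)$ and
$$f(x,y)=-bx+\psi(\kappa y+x),\qquad g(x,y)=f(-x,y).$$
Both functions are convex, $G$-Lipschitz and $L$-smooth. They vanish at the origin and satisfy $f+g\ge0$, so the origin is optimal.

*A quantity that no step can reduce quickly.* Let
$$P(x,y)=y+\kappa\int_0^x\chi(s)\,ds,\qquad\text{so that}\qquad y\le P\le y+c\kappa|x|.$$
By the choice of $\psi$, the vector $-\nabla f(x,y)$ is a positive multiple of $(1,-\kappa\chi(x+\kappa y))$. An $f$-step that increases $x$ by $\ell\ge0$ therefore changes $P$ by
$$\kappa\int_x^{x+\ell}\big(\chi(s)-\chi(x+\kappa y)\big)\,ds\ \ge\ -2c\kappa^2[y]_+.$$
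The inequality holds because the integrand is nonnegative for $s\ge x+\kappa y$ and is always at least $-2c$. Since $P$ is even in $x$, the same bound holds for $g$-steps. The bound does not depend on $\ell$, so it also covers partial steps.

When $P\ge0$ we have $[y]_+\le P$. By induction, every point of the path satisfies
$$P\ge(1-2c\kappa^2)^TD\ge(1-2c\kappa^2T)D\ge3D/4.$$

*Conclusion.* Let $R=D/(4c\kappa)=GD^2/(96\epsilon)$. Path points with $|x|\le R$ have $y\ge D/2$, and so do their convex combinations. At any such point, convexity of $\psi$ and (12) give
$$f+g\ge2\psi(\kappa y)\ge2\psi(a/2)>2\epsilon.$$
For the remaining path points, $|x|>R=a/(4c\kappa^2)\ge a$. One of $|\kappa y+x|$ and $|\kappa y-x|$ is then at least $a$, so $f+g\ge9\epsilon/2$ by (12) and convexity. An $\epsilon$-solution has $f+g\le2\epsilon$, so none of these points is one. ■
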